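# Polyhedral Invariants for the Verification of Parameterized Pipelines and Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems made of an unknown number of finite-state components, whose rendez-vous and broadcast interactions are given by a formula. Bozga, Esparza, Iosif, Sifakis and Welzel showed how to decide whether the traps and 1-invariants of all instances imply a safety property written in monadic second-order logic. Their invariant is a regular language, and so are those of its later generalizations.

For pipelines and rings, we extend the decision procedure to a non-regular invariant. Without broadcasts, this is the intersection of *all* inductive invariants defined by at most $b$ linear inequalities with integer coefficients in $[-h,h]$ and arbitrary constant terms, for given $b$ and $h$. With broadcasts, inductiveness must in addition be witnessed by a bounded part of each interaction. We prove that this invariant is effectively a Petri net language, and that checking it against a property is Ackermann-complete for fixed nontrivial bounds. Already $b=h=1$ verifies a system that has no safe inductive invariant accepted by a finite automaton, or even by a Parikh automaton. The check becomes undecidable on trees, or when any one of the bounds is removed.

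## 1 Introduction

A parameterized system is safe if none of its infinitely many instances can reach an error. This is undecidable even for finite-state processes [2]. One can therefore restrict the architecture and the communication [9,14], or accept an incomplete method, such as regular model checking [4].

Bozga et al. [5] proposed an incomplete method with a useful guarantee. It fixes a class of inductive invariants and *decides* whether all invariants of the class, taken together, exclude the errors in every instance. Their class consists of traps and 1-invariants [5, Theorems 1 and 2]. Both are linear constraints: a set of local states holds at least one token, or exactly one. A finite automaton can evaluate such constraints, since it only has to count to two. It cannot check that every prefix of a pipeline contains at least as many senders as receivers. We show that the guarantee survives when constraints of this second kind are admitted.

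**Our Contributions.** We work in the model of [5]. A *polyhedron* is a conjunction of at most $b$ linear inequalities over the local states of one instance, with integer coefficients in $[-h,h]$. The coefficients may vary arbitrarily with the position and the instance, and the constant terms are unbounded. We use the polyhedra whose inductiveness is witnessed by at most $w$ participants of each interaction (Definition 1). If no interaction has more than $w$ participants, these are all the inductive polyhedra.

1. For pipelines and rings, and all finite $b,h,w$, the intersection of these polyhedra is the language of a computable vector addition system with states, or VASS (Theorem 1). It can thus be added to the verification condition of [5] without losing decidability (Theorem 2).
2. The resulting method verifies a system on which every regular or Parikh-recognizable inductive invariant fails (Proposition 1). For fixed $b,h\ge1$ and $w\ge2$, the check is Ackermann-complete (Theorem 3).
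3. None of the restrictions can be removed. The check is undecidable for tree architectures, and for pipelines and rings if any one of $b,h,w$ is infinite and the other two are suitable small constants (Theorem 4).

**Comparison to related work.** Esparza, Raskin and Welzel extracted readable proofs from the method of [5] in [10]. In [11] they generalized traps to all inductive formulae with $b$ clauses. The most general version of this approach known to us is that of *regular abstraction frameworks*, due to Czerner et al. [7] (see also [17]). It handles every class of constraints whose satisfaction relation is recognized by a transducer, and always yields a regular inductive invariant. Any such invariant can be conjoined with ours, and none of them proves the example below.

Inductive inequalities of a single Petri net, and the fact that they subsume traps, are studied in [25,27,6]. Counting invariants of parameterized systems are synthesized in [12,15], by procedures that search for a proof and do not decide the strength of a whole class. Klaedtke and Rueß [18] showed that WS1S with cardinality constraints is undecidable, and obtained decidable fragments from Parikh automata. Proposition 1 places our invariant beyond these automata.

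Our proof uses two substantial known results: the description of the value function of an integer program by Blair and Jeroslow [3], and the decidability of VASS reachability [23]. Fixing the coefficients and solving for the constants is the template method of [26], and selecting one dual bound for each row comes from policy iteration [13].

**Running Example.** Each stage of a pipeline is initially $\mathsf{idle}$. An idle stage can lend a resource to an idle stage further downstream, after which they are in the states $\mathsf{lent}$ and $\mathsf{owes}$. Any lender can settle with any borrower, after which they are in the states $\mathsf{paid}$ and $\mathsf{free}$. The interaction formula is
$$\Gamma_{loan}=\big(x<y\wedge \mathit{lend}(x)\wedge \mathit{borrow}(y)\big)\ \vee\ \big(\mathit{collect}(x)\wedge \mathit{repay}(y)\big).$$
We want to prove that every borrower has a lender upstream, unless some stage downstream has repaid:
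$$\varphi_{loan}=\forall y.\ \mathsf{owes}(y)\to(\exists x<y.\ \mathsf{lent}(x))\vee(\exists x>y.\ \mathsf{free}(x)).$$
For each position $u$, consider the inequality
$$\sum_{x\le u}\big(\mathsf{lent}(x)-\mathsf{owes}(x)\big)+\sum_{x>u}\big(\mathsf{free}(x)-\mathsf{paid}(x)\big)\ \ge\ 0.\tag{1}$$
Its left side is initially zero. Lending does not decrease it, and settling leaves it unchanged. Hence (1) is an inductive invariant, and taking $u=y$ proves $\varphi_{loan}$. Our procedure reaches this conclusion without being given (1).

## 2 Parameterized Component-based Systems

We recall the model of [5]. A *component type* is a finite automaton with an initial state, whose edges are labeled by pairwise distinct *ports*. A *system* $\mathcal S$ consists of $N$ component types, with disjoint sets of ports and disjoint state sets $S^1,\dots,S^N$, and an interaction formula.

A *universe* is a finite nonempty prefix-closed set $U\subseteq\{0,\dots,\kappa-1\}^*$, ordered by the prefix relation $\le$. The function $\mathrm{succ}_i$ maps $u$ to $ui$ if $ui\in U$, and to the root otherwise. The case $\kappa=1$ describes pipelines and rings. There we write $U=\{0,\dots,n-1\}$, and $\mathrm{succ}$ is the successor modulo $n$.

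**Interaction formulae.** An interaction formula is a finite disjunction of *clauses*
$$\gamma\ \wedge\ \bigwedge_{j=1}^{\ell}p_j(x_j)\ \wedge\ \bigwedge_{j=1}^{k}\forall y.\ \psi_j\to q_j(y).$$
Here $p_j,q_j$ are ports, and $\gamma,\psi_j$ are conjunctions of possibly negated comparisons between successor terms. The universally quantified conjuncts are the *broadcasts*. In examples a variable may carry several ports, or none. These are abbreviations, realized by equalities in $\gamma$ and by the port of an extra one-state component type.

### 2.1 Execution Semantics

Over a universe $U$ there is one *component* $v=(k,u)$ for each type $k$ and node $u$. The *places* are the pairs $(v,s)$ with $s\in S^k$. A *marking* $m$ assigns a state $m(v)$ to each component, and is also viewed as a 0/1-vector indexed by places. The marking $m_0$ assigns the initial states.

A *move* is a triple $(v,s,s')$, where $s,s'$ are states of the type of $v$. A *step* $\tau$ is a set of moves of distinct components. It is enabled at $m$ if $m(v)=s$ for all its moves. Firing it puts each such $v$ into $s'$ and gives the marking $m[\tau]$. A step *preserves* a set $P$ of markings if $m[\tau]\in P$ whenever $m\in P$ enables $\tau$.

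Each valuation satisfying the guard $\gamma$ of a clause determines a set of moves, one for each port and node demanded by the clause. If this set is a step, it is a *transition* of the instance. An *inductive invariant* of the instance is a set of markings that contains $m_0$ and is preserved by all transitions.

**Properties.** Properties are formulae $\varphi(\overline X)$ of the monadic second-order logic WS$\kappa$S, interpreted over $U$, with one free set variable for each state. The transitions are definable in this logic, using one set variable for each port. For $\kappa=1$, a marking is a word over $\Sigma=S^1\times\dots\times S^N$, and the definable sets are effectively the regular languages.

**Traps and 1-invariants.** Let ${}^\bullet t$ and $t^\bullet$ be the sets of source and target places of a transition $t$. A set $W$ of places is a *trap* if $W\cap{}^\bullet t\neq\emptyset$ implies $W\cap t^\bullet\ne\emptyset$, for all $t$. It is a *structural 1-invariant* if $m_0$ marks exactly one of its places, and every $t$ satisfies $|W\cap{}^\bullet t|=|W\cap t^\bullet|\le1$ or $|W\cap{}^\bullet t|>1$.

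We use three WS$\kappa$S formulae from [5]. The formula *marking* says that $\overline X$ encodes a marking. The formula *trap-invariant* says that it marks every trap marked by $m_0$. The formula *1-invariant* says that it marks exactly one place of every structural 1-invariant. All reachable markings satisfy them.

**Preliminaries: VASS.** A VASS is a finite automaton, possibly with $\varepsilon$-edges, whose edges add integer vectors to counters that must remain non-negative. It accepts a word if some run on it leads from an initial to a final state, with all counters zero at both ends. VASS languages include the regular languages and are effectively closed under union and intersection. Their non-emptiness problem is VASS reachability, which is decidable [23] and Ackermann-complete [21,8,20].

## 3 Polyhedral Invariants

Fix a universe. A *$(b,h)$-polyhedron* is a set of markings
$$P(A,c)=\{m\mid Am\ge c\},$$
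where $A$ is an integer matrix with $b$ rows, one column $A(v,s)$ for each place, and entries in $[-h,h]$. The vector $c\in\mathbb Z^b$ is arbitrary. Vectors are compared componentwise, and zero rows account for polyhedra with fewer inequalities.

A *core* of a transition $t$ with respect to $A$ is a subset $\tau\subseteq t$ such that $A(v,s')\ge A(v,s)$ for every $(v,s,s')\in t\setminus\tau$. So the moves outside a core decrease no row.

**Definition 1.** $P(A,c)$ is *$w$-certified* if it contains $m_0$ and every transition has a core of at most $w$ moves that preserves $P(A,c)$. The *polyhedral invariant* $\mathit{Poly}_{b,h,w}(\mathcal S)$ consists of the markings, over all universes, that lie in every $w$-certified $(b,h)$-polyhedron of their universe.

**Lemma 1.** *Every $w$-certified polyhedron is an inductive invariant. If all transitions have at most $w$ moves, every polyhedron that is an inductive invariant is $w$-certified.*

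In a system without broadcasts, the second statement applies as soon as $w\ge\ell$ for all clauses. Then $\mathit{Poly}_{2,1,w}$ already implies both invariants of [5], since a marked trap is one inequality and a 1-invariant is two. Likewise, $\mathit{Poly}_{b,1,w}$ implies every inductive invariant given by $b$ clauses over the places, which are the invariants of [11].

Two obstacles separate Definition 1 from an algorithm. First, whether $P(A,c)$ is inductive depends on an unbounded vector $c$, and the rows may be inductive only jointly. Second, a marking must be tested against exponentially many unbounded sums. We address them in turn. In the rest of this section, $\kappa=1$ and $b,h,w$ are finite.

### 3.1 Eliminating the Constant Terms

Normalize the columns by $\hat A(v,s)=A(v,s)-A(v,m_0(v))$, and put $e=Am_0-c$. Then
$$P(A,c)=\Big\{m\ \Big|\ \sum_v\hat A(v,m(v))\ge-e\Big\},$$
and this set contains $m_0$ iff $e\in\mathbb N^b$.

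The *colour* of a component $v$ is the set of its vectors $\hat A(v,s)$. It belongs to the finite set $\mathcal C$ of subsets of $\{-2h,\dots,2h\}^b$ that contain $0$. The *census* $\nu_A\in\mathbb N^{\mathcal C}$ counts the components of each colour.

A *profile* $\pi$ is a multiset of at most $w$ triples $(C,x,x')$ with $C\in\mathcal C$ and $x,x'\in C$. A step of at most $w$ moves has a profile, obtained by replacing each move $(v,s,s')$ with $(\text{colour of }v,\hat A(v,s),\hat A(v,s'))$. Let $\mathrm{in}(\pi)$ and $\mathrm{out}(\pi)$ be the sums of the second and of the third entries. Let $\mathrm{use}(\pi)\in\mathbb N^{\mathcal C}$ count the first entries.

Below, $D$ ranges over the finitely many sets of profiles that contain the empty profile. A matrix $A$ is *$D$-admissible* if every transition has a core whose profile is in $D$. This condition does not involve $c$.

For $e\in\mathbb N^b$, $\nu\in\mathbb N^{\mathcal C}$ and a profile $\pi$, consider the following constraints on natural numbers $\xi_{C,x}$, where $x\in C\in\mathcal C$:
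$$\mathrm{use}(\pi)_C+\sum_{x\in C}\xi_{C,x}=\nu_C\quad(C\in\mathcal C),\qquad \mathrm{in}(\pi)+\sum_{C,x}\xi_{C,x}\,x\ \ge\ -e.\tag{2}$$
They describe the markings of the polyhedron that enable a step with profile $\pi$. For $1\le j\le b$, define
$$f^D_j(e,\nu)=\max\Big\{-\Big(\mathrm{out}(\pi)+\sum_{C,x}\xi_{C,x}\,x\Big)_j\ \Big|\ \pi\in D,\ \xi\text{ satisfies (2)}\Big\}.$$
The maximum ranges over a finite set. This set contains $0$, as the empty profile with $\xi_{C,0}=\nu_C$ shows. Hence $f^D(e,\nu)\in\mathbb N^b$.

**Lemma 2.** *Let $e\in\mathbb N^b$. The polyhedron $P(A,Am_0-e)$ is $w$-certified iff there is a set $D$ such that $A$ is $D$-admissible and $f^D(e,\nu_A)\le e$.*

Call a subset of $\mathbb N^{\mathcal C}$ *recognizable* if it is a Boolean combination of conditions $\nu_C\ge k$ and $\nu_C\equiv r\pmod p$. The next lemma shows that it suffices to consider vectors $e$ given by finitely many affine functions of the census, each valid on a recognizable set. Presburger quantifier elimination alone would give semilinear domains, which a finite automaton reading $A$ cannot test.

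**Lemma 3.** *From $b,h,w$ and $D$ one can compute a finite set $\mathcal L_D$ of pairs $(R,\lambda)$, where $R\subseteq\mathbb N^{\mathcal C}$ is recognizable and $\lambda:\mathbb Q^{\mathcal C}\to\mathbb Q^b$ is affine, such that:*

- *(a) if $(R,\lambda)\in\mathcal L_D$ and $\nu\in R$, then $\lambda(\nu)\in\mathbb N^b$ and $f^D(\lambda(\nu),\nu)\le\lambda(\nu)$;*
- *(b) if $f^D(e,\nu)\le e$, then $\nu\in R$ and $\lambda(\nu)\le e$ for some $(R,\lambda)\in\mathcal L_D$.*

### 3.2 From Regular Families of Inequalities to VASS

**Lemma 4.** *Given finite alphabets $\Lambda$ and $\Sigma$, an NFA for a language $F\subseteq\Lambda^*$, a function $g:\Lambda\times\Sigma\to\mathbb Z$ and an integer $\theta$, one can construct in elementary time a VASS accepting*
$$L=\Big\{x\in\Sigma^*\ \Big|\ \sum_{u<|x|}g(\alpha_u,x_u)\ge\theta\ \text{ for all }\alpha\in F\text{ with }|\alpha|=|x|\Big\}.$$

The language $L$ is a threshold language of a min-plus automaton with integer weights, and emptiness of such languages is undecidable in general [19,1]. Here, however, $x$ affects only the weights, and the available paths depend only on $|x|$. We show that shortest distances then change at a bounded rate. A VASS can therefore guess a potential for the shortest-path problem and store the slack of each edge in a counter. The potential is valid exactly when these counters stay non-negative.

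### 3.3 Deciding Safety with Parameterized Polyhedral Invariants

Lemmas 2 and 3 reduce the polyhedral invariant to finitely many regular families of inequalities, to which Lemma 4 applies.

**Theorem 1.** *Given a system $\mathcal S$ with $\kappa=1$ and finite bounds $b,h,w$, one can compute a VASS accepting $\mathit{Poly}_{b,h,w}(\mathcal S)$.*

We obtain the following strengthening of [5, Theorem 2] for pipelines and rings.

**Theorem 2.** *Given a system $\mathcal S$ with $\kappa=1$, finite bounds $b,h,w$ and a WS1S formula $\varphi(\overline X)$, it is decidable whether*
$$\begin{aligned}\exists\overline X.\ &\textit{marking}(\overline X)\wedge\textit{1-invariant}(\overline X)\wedge\textit{trap-invariant}(\overline X)\\ &\wedge\ \overline X\in\mathit{Poly}_{b,h,w}(\mathcal S)\ \wedge\ \neg\varphi(\overline X)\end{aligned}\tag{3}$$
*is satisfiable in some universe. If it is not, then every reachable marking of every instance satisfies $\varphi$.*

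The procedure succeeds whenever each instance has a proof by $w$-certified $(b,h)$-polyhedra. These proofs may use any number of polyhedra and need not follow a common pattern. Any further regular invariant $I$, such as one computed by [7] or [11], can be included by replacing $\varphi$ with $I\to\varphi$.

## 4 Strength and Limits of Polyhedral Invariants

A *Parikh automaton* [18] is an NFA with a semilinear set. It accepts a word if, on some accepting run, the vector counting the uses of each edge belongs to that set. Finite automata are a special case.

**Proposition 1.** *In the running example, every marking of $\mathit{Poly}_{1,1,2}$ satisfies $\varphi_{loan}$. No language accepted by a Parikh automaton is an inductive invariant of every instance and implies $\varphi_{loan}$.*

The use of VASS reachability in Theorem 2 cannot be avoided.

**Theorem 3.** *For $\kappa=1$ and all fixed finite $b,h\ge1$ and $w\ge2$, satisfiability of (3) is Ackermann-complete. Hardness holds for systems without broadcasts.*

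Definition 1 and condition (3) also make sense for trees, and when a bound is $\infty$. The method remains sound in these cases, but it is no longer an algorithm.

**Theorem 4.** *Satisfiability of (3) is undecidable in each of the following cases, and remains so if $b$, $h$ or $w$ is increased.*

| Case | $\kappa$ | $b$ | $h$ | $w$ | Broadcasts used |
|---|---|---|---|---|---|
| (i) trees | 2 | 1 | 1 | 3 | no |
| (ii) unbounded coefficients | 1 | 1 | $\infty$ | 3 | no |
| (iii) unboundedly many rows | 1 | $\infty$ | 1 | 3 | no |
| (iv) unbounded cores | 1 | 3 | 1 | $\infty$ | yes |

## 5 Conclusions

On pipelines and rings, the method of [5] extends from traps and 1-invariants to all inductive polyhedra with bounded coefficients, boundedly many rows and bounded cores. The resulting invariant can count without bound, proves a property that no regular inductive invariant proves, and can still be checked against every WS1S property.

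The theorem of [5] also covers trees, where Theorem 4 rules out the same extension. We have not implemented the procedure. In view of Theorem 3, it is best applied after the cheaper regular invariants have failed.

## A Proofs from Section 3

**Proof of Lemma 1.** Let $m\in P(A,c)$ enable a transition $t$, and let $\tau$ be a core of $t$ that preserves $P(A,c)$. Then $m$ enables $\tau$, and $A\,m[t]\ge A\,m[\tau]\ge c$. For the second statement, every transition is a core of itself. ∎

**Proof of Lemma 2.** Let $P=P(A,Am_0-e)$ and $\nu=\nu_A$. Call a profile $\pi$ *harmless* if every solution $\xi$ of (2) satisfies $\mathrm{out}(\pi)+\sum\xi_{C,x}x\ge-e$. The empty profile is harmless, and $f^D(e,\nu)\le e$ holds iff all profiles of $D$ are harmless.

Let $\tau$ be a step with profile $\pi$. For a marking $m$ enabling $\tau$, let $\xi_{C,x}$ count the components $v$ outside $\tau$ that have colour $C$ and satisfy $\hat A(v,m(v))=x$. Then $\xi$ satisfies the equations in (2), and
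$$Am-Am_0=\mathrm{in}(\pi)+\sum\xi_{C,x}x,\qquad A\,m[\tau]-Am_0=\mathrm{out}(\pi)+\sum\xi_{C,x}x.$$
Every solution of those equations arises in this way, because the states of the components outside $\tau$ can be chosen independently. Hence $\tau$ preserves $P$ iff $\pi$ is harmless.

This gives the implication from right to left. For the other one, let $D$ be the set of all harmless profiles. ∎

For Lemma 3 we need the following result. The *Gomory functions* are built from rational linear forms by sums, non-negative rational multiples, ceilings and maxima.

**Fact 1** (Blair and Jeroslow [3]). *Let $H$ be a rational matrix and $a$ a rational vector such that $\min\{a\cdot x\mid Hx=v,\ x\ge0\text{ integral}\}$ is finite for every feasible $v$. Then some Gomory function of $v$ equals this minimum for all feasible $v$.*

**Proof of Lemma 3.** Write $f=f^D$.

*Step 1: the form of $f$.* Introduce variables $\eta_\pi\in\mathbb N$ for $\pi\in D$, with $\sum\eta_\pi=1$. In (2) and in the objective, replace $\mathrm{use}(\pi)$, $\mathrm{in}(\pi)$ and $\mathrm{out}(\pi)$ by their $\eta$-weighted sums, and add slack variables to the inequalities. This presents $-f_j(e,\nu)$ as the minimum of an integer program with a fixed matrix and right-hand side $(1,\nu,-e)$. For any right-hand side the program has finitely many solutions, so Fact 1 applies.

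Sums, non-negative multiples and ceilings are monotone, so the maxima in a Gomory function can be moved to the outside. A Gomory function without maxima has, on integer points, the form $\alpha\cdot y+\beta(y)$, where $\alpha$ and $\beta$ are rational and $\beta$ depends only on $y$ modulo some $p$. This follows by induction on the expression: for a ceiling, replace $p$ by a multiple $p'$ such that $p'\alpha$ is integral. Therefore, for all $y=(e,\nu)\in\mathbb N^b\times\mathbb N^{\mathcal C}$,
$$f_j(y)=\min_i\big(\alpha_{j,i}\cdot y+\beta_{j,i}(y)\big),\tag{4}$$
with finitely many terms and a common period $p$ for all $\beta_{j,i}$.

Each term is at least $f_j\ge0$ on the whole orthant, and $\beta_{j,i}$ is bounded. Hence $\alpha_{j,i}\ge0$. A representation (4) can be found by enumeration, since its correctness is a sentence of Presburger arithmetic.

*Step 2: linear systems.* Choose one term of (4) for each $j$, and a residue class $Z$ of $(e,\nu)$ modulo $p$. Each choice gives a system
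$$(e,\nu)\in(\mathbb N^b\times\mathbb N^{\mathcal C})\cap Z,\qquad e\ \ge\ Me+W\nu+d,\tag{5}$$
with rational matrices $M,W\ge0$ and a rational vector $d$. We have $f(e,\nu)\le e$ iff $(e,\nu)$ solves one of these finitely many systems. It suffices to treat one of them and take the union of the resulting lists. Let $q$ be a common denominator of the entries of $M$, $W$ and $d$.

Call $J\subseteq\{1,\dots,b\}$ *expanding* if some real vector $z\ge0$, nonzero and supported in $J$, satisfies $Mz\ge z$. This is decidable by linear programming. These constraints are rational and homogeneous, so for each expanding $J$ we can pick such a vector $z^J$ in $(p\mathbb N)^b$. Let $B\ge p$ be an integer exceeding all entries of all the $z^J$.

If $J$ is nonempty and not expanding, the submatrix $M_{JJ}$ has spectral radius less than 1. Otherwise a non-negative Perron–Frobenius eigenvector, extended by zeros, would show that $J$ is expanding. Consequently $(I-M_{JJ})^{-1}=\sum_{k\ge0}M_{JJ}^k$ exists, and is rational and non-negative.

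*Step 3: minimal solutions.* Let $(e,\nu)$ solve (5), with $e$ componentwise minimal for this $\nu$. Every solution lies above such a solution. Put $J=\{j\mid e_j\ge B\}$, and let $K$ be its complement.

The set $J$ is not expanding. Otherwise $e-z^J$ would be non-negative and congruent to $e$ modulo $p$, and
$$M(e-z^J)+W\nu+d\ \le\ e-Mz^J\ \le\ e-z^J$$
would contradict minimality.

Let $r=e-(Me+W\nu+d)\ge0$. For $j\in J$ we have $r_j<p$. Otherwise we could subtract $p$ from $e_j$, since row $j$ has enough slack and no right-hand side in (5) increases.

Solving for $e_J$ shows that $e=\lambda(\nu)$, where
$$\lambda(\nu')_K=e_K,\qquad\lambda(\nu')_J=(I-M_{JJ})^{-1}\big(M_{JK}\,e_K+(W\nu'+d)_J+r_J\big).$$
The map $\lambda$ is determined by three parameters: a non-expanding set $J$, a vector $e_K\in\{0,\dots,B-1\}^K$, and a vector $r_J$ with entries in $[0,p)\cap\frac1q\mathbb Z$. For each of the finitely many values of these parameters, put $(R,\lambda)$ into the list, where
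$$R=\{\nu'\in\mathbb N^{\mathcal C}\mid(\lambda(\nu'),\nu')\text{ solves (5)}\}.$$
Then (a) holds by the definition of $R$, and we have just proved (b).

*Step 4: $R$ is recognizable.* Integrality of $\lambda(\nu')$ and membership in $Z$ depend only on $\nu'$ modulo a computable number. The rows of (5) indexed by $J$ hold for all $\nu'$, with slack $r_J$. It remains to express $\lambda(\nu')_J\ge0$ and the rows indexed by $K$.

The linear part of $\lambda$ is non-negative, and $\lambda(\nu')_K$ is constant. So each remaining condition compares a constant with a form $a\cdot\nu'$ where $a\ge0$. Choose $T\in\mathbb N$ such that $a_CT$ exceeds this constant whenever $a_C>0$. The comparison then depends only on the numbers $\min(\nu'_C,T)$, and is recognizable. ∎

**Proof of Lemma 4.** Let $E_k$ be the set of pairs of states of the NFA that are joined by a path of exactly $k$ edges. The relations on a finite set form a finite monoid, so we can find $p\ge1$ with $E_p=E_{2p}$. Write $E=E_p$, so that $E_{ip}=E$ for all $i\ge1$. Let $Q$ be the set of states reached from an initial state by exactly $p$ edges. For every $i\ge1$, it is also the set reached by exactly $ip$ edges. In particular, $Q$ is closed under $E$.

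For $y\in\Sigma^k$ and $(q,q')\in E_k$, let $\mathrm{cost}_y(q,q')$ be the least value of $\sum_ug(\alpha_u,y_u)$ over the labels $\alpha$ of paths with $k$ edges from $q$ to $q'$. Put $G=p\cdot\max|g|$.

Words shorter than $p$ are handled by the finite control. Write any other word as $x=y_1\cdots y_k\,y$ with $|y_i|=p$ and $|y|<p$. For $q\in Q$, let $\mathrm{dist}_i(q)$ be the least cost, on $y_1\cdots y_i$, of a path from an initial state to $q$.

*Distances change slowly.* For $1\le i<k$ and $q\in Q$,
$$|\mathrm{dist}_{i+1}(q)-\mathrm{dist}_i(q)|\le3G.\tag{6}$$
Indeed, since $E_p=E_{2p}$, the last $p$ edges of an optimal path for $\mathrm{dist}_i(q)$ can be replaced by $2p$ edges with the same endpoints. Likewise, the last $2p$ edges of an optimal path for $\mathrm{dist}_{i+1}(q)$ can be replaced by $p$ edges. Both replacements leave the cost on $y_1\cdots y_{i-1}$ unchanged, so they change the total by at most $3G$.

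*Potentials.* We claim that $x\in L$ iff there are $\rho_1,\dots,\rho_k:Q\to\mathbb Z$ such that:

1. $\rho_1=\mathrm{dist}_1$, and each $\delta_i=\rho_{i+1}-\rho_i$ takes values in $[-3G,3G]$;
2. $\rho_{i+1}(q')\le\rho_i(q)+\mathrm{cost}_{y_{i+1}}(q,q')$ for all $1\le i<k$, $q\in Q$ and $(q,q')\in E$;
3. $\rho_k(q)+\mathrm{cost}_y(q,q')\ge\theta$ for all $q\in Q$ and final $q'$ with $(q,q')\in E_{|y|}$.

By definition, $x\in L$ iff $\mathrm{dist}_k$ satisfies condition 3. If it does, $\rho_i=\mathrm{dist}_i$ satisfies all three conditions, by (6). Conversely, conditions 1 and 2 give $\rho_i\le\mathrm{dist}_i$ by induction on $i$, so condition 3 for $\rho_k$ implies it for $\mathrm{dist}_k$.

*The VASS.* The finite control buffers the input in blocks of length $p$. After $y_1$ it knows $\rho_1$. After $y_{i+1}$ it guesses $\delta_i$, which defines $\rho_{i+1}$ and ensures condition 1. For each $(q,q')\in E$ with $q\in Q$, one counter is then updated, in a single edge, to
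$$\sigma_i=\rho_i(q)+\mathrm{cost}_{y_{i+1}}(q,q')-\rho_{i+1}(q').$$
The value $\sigma_1$ is determined by $y_1,y_2,\delta_1$. For $i\ge2$,
$$\sigma_i-\sigma_{i-1}=\delta_{i-1}(q)-\delta_i(q')+\mathrm{cost}_{y_{i+1}}(q,q')-\mathrm{cost}_{y_i}(q,q').$$
So the control can perform the update if it remembers the previous block and the previous guess. These counters stay non-negative iff condition 2 holds.

In addition, each $\rho_i(q)$ is stored as the difference of two counters, which are only incremented while the input is read. The VASS guesses the end of the input, with $y$ in its buffer. Condition 3 is now a list of bounds $\rho_k(q)\ge\theta_q$, at most one for each $q$, determined by $y$.

To check such a bound, the VASS subtracts $\theta_q$ from the difference by incrementing one of the two counters. It may then repeatedly decrement both counters, or the first alone. Both can reach zero iff the bound holds. All other counters are emptied by decrementing loops. This VASS accepts $L$, and its construction is elementary. ∎

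**Proof of Theorem 1.** We claim that a marking $m$ belongs to $\mathit{Poly}_{b,h,w}(\mathcal S)$ iff the following holds for every $D$, every $(R,\lambda)\in\mathcal L_D$ and every row $j$:
$$(Am-Am_0)_j+\lambda(\nu_A)_j\ge0\quad\text{for all $D$-admissible $A$ with }\nu_A\in R.\tag{7}$$
Here $A$ ranges over the matrices with $b$ rows and entries in $[-h,h]$ for the universe of $m$.

For each such $A$, the polyhedron $P(A,Am_0-\lambda(\nu_A))$ is $w$-certified, by Lemmas 2 and 3(a). Conversely, every $w$-certified $(b,h)$-polyhedron contains one of these, by Lemmas 2 and 3(b). This proves the claim.

Fix $D,R,\lambda$ and $j$. Write $A$ as a word whose $u$-th letter lists the columns of the places at position $u$. These letters form a finite alphabet $\Lambda$. Each letter contributes a fixed vector to the census, so $\nu_A\in R$ is a regular condition.

Admissibility is expressed by a WS1S formula. It states that every transition has a subset of at most $w$ moves whose profile lies in $D$, such that all its other moves satisfy $A(v,s')\ge A(v,s)$. The data needed about a move can be read from the letter at its position. Hence the matrices in (7) form an effectively regular language $F$.

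Since $\lambda$ is affine, the left side of (7) is a constant plus a sum over the positions $u$. The $u$-th summand depends only on the $u$-th letters of $A$ and $m$. After clearing denominators, Lemma 4 gives a VASS for (7). We intersect these finitely many languages with $\Sigma^+$. ∎

**Proof of Theorem 2.** The conjuncts of (3) other than membership in $\mathit{Poly}_{b,h,w}(\mathcal S)$ define a regular language. By Theorem 1, satisfiability of (3) is thus non-emptiness of a computable VASS language, which is decidable.

Reachable markings satisfy the first three conjuncts by [5], and the fourth by Lemma 1. If (3) is unsatisfiable, they must satisfy $\varphi$. ∎

## B Proofs from Section 4

**Proof of Proposition 1.** The inequalities (1) are 2-certified by Lemma 1, and they imply $\varphi_{loan}$.

For the second statement we adapt the standard argument that counters without sign tests cannot recognize the Dyck language (cf. [16]). Suppose that a Parikh automaton with $q$ states accepts a set $I$ that is an inductive invariant of every instance. Let $r$ exceed the number of closed edge sequences of length at most $q$ in the automaton.

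The marking $(\mathsf{lent}^q\,\mathsf{owes}^q)^r$ is reachable, so it has an accepting run. In each $\mathsf{lent}$-block, this run traverses a closed edge sequence of length between 1 and $q$. Two blocks $i<j$ use the same sequence, of length $k$ say. Remove it from block $i$ and traverse it twice in block $j$. The edge counts do not change, so the new word $m$ belongs to $I$.

Let $y$ be the last position of the $i$-th $\mathsf{owes}$-block of $m$. Strictly before $y$ there are $iq-k$ lenders and $iq-1$ borrowers. Settle each of these lenders with a different one of these borrowers. The resulting marking belongs to $I$, by inductiveness. In it, $y$ is in state $\mathsf{owes}$, no earlier stage is in $\mathsf{lent}$, and no later stage is in $\mathsf{free}$. So $I$ does not imply $\varphi_{loan}$. ∎

**A common scheme for the reductions.** From an input we build a system and a formula $\mathit{bad}$, and we set $\varphi=\neg\mathit{bad}$. We then show two things:

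- If the input is positive, some bad marking is reachable.
- If some bad marking lies in certain explicitly given $w$-certified $(b,h)$-polyhedra, the input is positive.

Together they show that (3) is satisfiable iff the input is positive, for these and all larger values of $b,h,w$. We use Lemma 1 throughout. If no transition decreases a linear form $a\cdot m$, then $a\cdot m\ge a\cdot m_0$ is an inductive invariant. If the form is conserved, the corresponding equality is the intersection of two such one-row polyhedra.

**Proof of Theorem 3.** For fixed $b,h,w$, the sets $\mathcal L_D$ do not depend on the input. The translation of WS1S into automata and the construction of Lemma 4 are primitive recursive. The upper bound follows from [21].

For hardness, take a VASS with updates in $\{-1,0,1\}^d$ and two distinct states. Deciding whether there is a run between them with all counters zero at both ends is Ackermann-hard [8,20].

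The system has $d$ copies of the component type of the running example, each with only its lending clause. The formula $\mathit{bad}$ says that the positions can be labeled by edges of the VASS so that two conditions hold. The labels form a path between the two states. At each position, copy $j$ is in state $\mathsf{lent}$, $\mathsf{idle}$ or $\mathsf{owes}$ according as the label adds $1$, $0$ or $-1$ to counter $j$.

In a run from zero to zero, the decrements of each counter can be matched bijectively with earlier increments. Firing one lending transition for each matched pair reaches a bad marking.

Conversely, no transition decreases $\sum_{x\le u}(\mathsf{lent}_j(x)-\mathsf{owes}_j(x))$, and this form is conserved for $u=n-1$. If a bad marking satisfies the resulting inequalities, its path keeps all counters non-negative and ends at zero. ∎

**Proof of Theorem 4.** A *track* $X$ is a component type with states 0 (initial) and 1, and ports $\mathit{up}_X:0\to1$, $\mathit{down}_X:1\to0$, $\mathit{zero}_X:0\to0$ and $\mathit{one}_X:1\to1$. In a marking, we identify $X$ with the set of nodes where it is in state 1, and write $X(u)\in\{0,1\}$ for its state at $u$.

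*(i)* We reduce from halting of two-counter machines started with zero counters [24]. For $j=1,2$, take tracks $\mathit{In}_j$ and $\mathit{Out}_j$ and the clause
$$z<\mathrm{succ}_0(z)\ \wedge\ \mathrm{succ}_1(z)\le x\ \wedge\ \mathrm{succ}_1(\mathrm{succ}_0(z))\le y\ \wedge\ \mathit{up}_{\mathit{Out}_j}(x)\wedge\mathit{up}_{\mathit{In}_j}(y).$$
A *comb* is a universe consisting of the nodes $0^i$ and nonempty *teeth* $T_i=\{0^i1^k\mid1\le k\le\ell_i\}$, for $0\le i\le r$. In a comb, the guard says that $z=0^i$, $x\in T_i$ and $y\in T_{i+1}$ for some $i<r$. So the forms $|\mathit{Out}_j\cap T_i|-|\mathit{In}_j\cap T_{i+1}|$ are conserved.

The formula $\mathit{bad}$ states the following.

- The universe is a comb, each track meets each tooth in an initial segment, and $\mathit{In}_1,\mathit{In}_2$ are empty on $T_0$.
- The nodes $0^i$ can be labeled by control states $s_i$, with $s_0$ initial and $s_r$ halting, so that for each $i<r$ the machine steps from $(s_i,|\mathit{In}_1\cap T_i|,|\mathit{In}_2\cap T_i|)$ to $(s_{i+1},|\mathit{Out}_1\cap T_i|,|\mathit{Out}_2\cap T_i|)$.

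This is expressible in WS2S. It only asks whether initial segments of one tooth are empty, are equal, or differ by one node.

A bad marking at which the conserved forms vanish describes a halting run. Conversely, a halting run gives such a marking on a comb with long enough teeth, with $\mathit{Out}_j\cap T_r=\emptyset$ and all tracks empty outside the teeth. This marking is reached by pairing the nodes of $\mathit{Out}_j\cap T_i$ with those of $\mathit{In}_j\cap T_{i+1}$.

*(ii)* Solvability of systems of equations $x=1$, $x+y=z$ and $xy=z$ is undecidable, both over $\mathbb N$ and over the positive integers [22]. Let $\Delta(x)=0+1+\dots+(x-1)$. Since $\Delta(x+y)=\Delta(x)+\Delta(y)+xy$, products can be replaced, over $\mathbb N$, by equations $y=\Delta(x)$. We use two gadgets.

The gadget $\mathit{Sum}(X,Y,Z)$ has the clauses $\mathit{up}_X(i)\wedge\mathit{up}_Z(j)$ and $\mathit{up}_Y(i)\wedge\mathit{up}_Z(j)$. It conserves $|X|+|Y|-|Z|$, and it reaches every triple of sets at which this form vanishes.

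The gadget $\mathit{Tri}(X,Y)$ has an auxiliary track $K$ and the clauses
$$\begin{gathered}\mathit{up}_X(i)\wedge\mathit{up}_K(i),\\ j<i\wedge i=\mathrm{succ}(j)\wedge\mathit{down}_K(i)\wedge\mathit{up}_K(j)\wedge\mathit{up}_Y(k),\\ i\le j\wedge i=\mathrm{succ}(j)\wedge\mathit{down}_K(i).\end{gathered}$$
Adding $i$ to $X$ creates a token on $K$ at position $i$. The token travels to position 0, adding one element to $Y$ at each step. The last clause, whose guard forces $i=0$, removes it there. The form
$$\sum_{u\in X}u-\sum_{u\in K}u-|Y|$$
is conserved. Every marking of the gadget with $K=\emptyset$ and $\sum_{u\in X}u=|Y|$ is reachable, by treating the elements of $X$ one at a time.

Take one gadget on fresh tracks for each equation $x+y=z$ or $y=\Delta(x)$. The formula $\mathit{bad}$ asserts the existence of an initial segment $V_x$ for each variable $x$. It requires that the arguments of each gadget equal the segments of its variables, that $V_x=\{0\}$ for each equation $x=1$, and that all tracks $K$ are empty.

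A bad marking at which the conserved forms vanish gives the solution $x=|V_x|$. Conversely, the gadgets run independently, so a solution gives a reachable bad marking for all large $n$.

*(iii)* Use the system and formula of (ii), for which a bad marking is reachable iff the equations are solvable. The inequality $\sum_v m(v,m'(v))\le Nn-1$, in the entries of the 0/1-vector $m$, excludes exactly the marking $m'$. So the reachable set of each instance is a polyhedron with $h=1$. It is 3-certified by Lemma 1.

*(iv)* The gadget $\mathit{Shift}(F,X,Y)$ has auxiliary tracks $I,H,J$. Its clauses are those of $\mathit{Sum}(I,H,J)$, the clause $\mathit{up}_F(d)$, and the *copy* clause
$$\mathit{up}_X(i)\wedge\mathit{up}_Y(j)\wedge\mathit{one}_F(d)\wedge\mathit{seg}_I(i)\wedge\mathit{seg}_H(d)\wedge\mathit{seg}_J(j).$$
Here $\mathit{seg}_I(i)$ is the pair of broadcasts $(\forall y.\ y<i\to\mathit{one}_I(y))\wedge(\forall y.\ i\le y\to\mathit{zero}_I(y))$, which tests that $I=\{0,\dots,i-1\}$.

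For $d\in U$, $i\in\mathbb Z$ and either sign, consider the $(3,1)$-polyhedron
$$|I|+|H|-|J|=0,\qquad\pm\big(Y(i+d)-X(i)\big)+\sum_{d'\ne d}F(d')\ge0,\tag{8}$$
where terms with an index outside $U$ are zero. It contains $m_0$. All transitions preserve its equality, and only a copy transition $(i',j',d')$ can decrease the left side of its inequality. There are two cases.

- If $d'\ne d$, then $F(d')=1$ after the transition, so the inequality holds.
- If $d'=d$, the equality and the tests give $j'=i'+d$. So $X(i)$ is raised iff $Y(i+d)$ is, and the left side is unchanged.

Thus (8) is an inductive invariant, and it is $\infty$-certified. A marking with $F=\{d\}$ that lies in all polyhedra (8) satisfies $Y=X+d$.

Conversely, suppose that $d\in U$ and that $X$ and $X+d$ are subsets of $U$. Then some reachable marking has $F=\{d\}$, this set $X$, and $Y=X+d$. To reach it, add $d$ to $F$ and fill $H$ and $J$ up to $\{0,\dots,d-1\}$. Then extend $I$ and $J$ in lockstep, and fire the copy clause whenever $|I|$ belongs to the desired set $X$.

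Now encode equations over the positive integers as in (ii), requiring each $V_x$ to be nonempty and different from $U$. The value $x=|V_x|$ is then the first position outside $V_x$. For an equation $xy=z$, take gadgets $\mathit{Shift}(F,X,Y)$ and $\mathit{Sum}(X',Y',Z')$, and let $\mathit{bad}$ require
$$F=\{x\},\quad X\setminus Y=\{0\},\quad Y\setminus X=\{z\},\quad X'=X,\quad Y'=\emptyset,\quad Z'=V_y.$$

Consider a bad marking that satisfies (8) and the equalities of the $\mathit{Sum}$ gadgets. Then $Y=X+x$, so each nonzero $u\in X$ has $u-x\in X$. Hence $X=\{0,x,\dots,(k-1)x\}$ for some $k\ge1$, and $z=kx$. The $\mathit{Sum}$ gadget gives $k=y$, so $z=xy$. Conversely, for a solution and large $n$, these values of the tracks give a reachable bad marking. ∎
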